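\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\rset}{\mathbb R}
\newcommand{\hset}{\mathbb H}
\newcommand{\One}{\mathbf{1}}
\newcommand{\mm}{{\mathbf{m}}}
\newcommand{\oep}{\overline{\varepsilon}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{A Short Proof of the NAE Theorem for Hadamard Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that on every $\ell$ of the $k$ columns of a matrix, at least $\ell-1$ rows are nonconstant. Gordon and Schulman proved that some $k-1$ of the rows already have this property, and that the Hadamard Extension of the matrix has full column rank. We derive both statements from one counting lemma and one step of Gaussian elimination.
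\end{abstract}

\section{Introduction}\label{sec:intro}

For $u,v\in\rset^k$ let $u\odot v=(u_1v_1,\ldots,u_kv_k)$ be their Hadamard product, and let $\One=(1,\ldots,1)$. Let $\mm$ be a real $n\times k$ matrix, $n\geq 0$, $k\geq 1$, with rows $\mm_i$ and entries $\mm_i^j$, where $i\in[n]=\{1,\ldots,n\}$ and $j\in[k]$. Its submatrix on rows $R$ and columns $C$ is $\mm|_R^C$; a missing index means that all rows, or all columns, are kept.

\begin{defn}
For $S\subseteq[n]$ let $\mm_S=\bigodot_{i\in S}\mm_i$, with $\mm_\emptyset=\One$. The $2^n$ vectors $\mm_S$ are the rows of the \emph{Hadamard Extension} $\hset(\mm)$.
\end{defn}

The rank of this matrix matters for the identification of mixtures of product distributions~\cite{CM19,GMRS21}, as we recall in Section~\ref{sec:motivation}. Gordon and Schulman~\cite{GS22} proved two theorems about it. The easier one bounds the number of rows needed for full rank.

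\begin{theorem}[\cite{GS22}]\label{thm:few}
If $\hset(\mm)$ has rank $k$, then so does $\hset(\mm|_R)$ for some $R\subseteq[n]$ with $|R|\leq k-1$.
\end{theorem}

Their main theorem, which is our subject, deduces full rank from the pattern of equalities within the rows.

\begin{defn}
For a nonempty set $C$ of columns, let $N(C)$ be the set of rows of $\mm$ that are not constant on $C$, and put $\oep(\mm)=\min_{C\neq\emptyset}(|N(C)|-|C|)$. The \emph{NAE} (not all equal) \emph{condition} is $\oep(\mm)\geq-1$, that is,
\[ |N(C)|\geq |C|-1 \qquad\text{for all nonempty } C\subseteq[k]. \]
\end{defn}

The condition forces $n\geq k-1$, and it survives the deletion of columns and of constant rows. Since $N(C)=\emptyset$ when $|C|=1$, it is equivalent to $\oep(\mm)=-1$.

\begin{theorem}[\cite{GS22}]\label{thm:nae}
Let $\mm$ satisfy the NAE condition. Then:
\begin{enumerate}[label=(\alph*)]
\item $\oep(\mm|_R)=-1$ for some set $R$ of exactly $k-1$ rows. \label{parta}
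\item $\hset(\mm)$ has rank $k$. \label{partb}
\end{enumerate}
(Applying \ref{partb} to $\mm|_R$ shows that $\hset(\mm|_R)$ has rank $k$ too.)
\end{theorem}

The example to keep in mind consists of $k-1$ copies of a row $(x_1,\ldots,x_k)$ with distinct entries. Up to repeated rows, $\hset(\mm)$ is then a Vandermonde matrix. The textbook proof of its nonsingularity subtracts $x_k$ times each row from the next, which clears the last column and leaves a smaller matrix of the same kind. We show that this step also works under the NAE condition, provided one eliminates with a row that the first $k-1$ columns can spare. Lemma~\ref{lem:spare} finds such a row by counting, and repeated use of the same lemma gives \ref{parta}. The proof, in Sections~\ref{sec:tight} and~\ref{sec:rank}, quotes no outside result and is valid over any field.

The plan of deleting rows one at a time for \ref{parta}, and of setting a row aside and inducting for \ref{partb}, comes from~\cite{GS22}. There, \ref{parta} takes a double induction, an auxiliary bipartite graph, Hall's theorem and a case analysis. We replace these by the uncrossing of tight sets, a standard device of matching theory (compare Rado's proof of Hall's theorem~\cite{Rado67}, and~\cite{Lovasz70}). For \ref{partb}, that paper develops projection algebras and characterizes the subspaces invariant under Hadamard multiplication. We replace that theory by the single identity~\eqref{eq:elim}.

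Part \ref{partb} can also be deduced from the much more general splitting theorem of Lovitz and Petrov~\cite[Theorem~4]{LP23} (see also~\cite{Lovitz18}). Indeed the columns of $\hset(\mm)$ are the product tensors $\bigotimes_i(1,\mm_i^j)$, and that theorem gives $|N(C)|\leq|C|-2$ for a minimal dependent set $C$ of them. It is proved by ear decomposition of connected matroids. Li and Liu~\cite{LL26} obtain bounds on such minimal dependencies from a dimension inequality for Hadamard products of subspaces. These bounds do not address \ref{parta}.

\section{Growth of the Row Space, and a Proof of Theorem~\ref{thm:few}}\label{sec:few}

For completeness we give the dimension argument of~\cite{GS22} in condensed form. Nothing later depends on it.

\begin{proof}
Let $U_R$ be the row space of $\hset(\mm|_R)$. Choose $R$ maximal subject to $\dim U_R\geq|R|+1$, an inequality that the empty set satisfies. Then $|R|\leq k-1$. For $i\notin R$, maximality gives $U_{R\cup\{i\}}=U_R$, so $U_R$ is closed under multiplication by $\mm_i$. Every $\mm_S$ arises from $\mm_{S\cap R}\in U_R$ by such multiplications. Hence $U_R=U_{[n]}=\rset^k$.
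\end{proof}

\section{Tight Sets of Columns: Proof of Theorem~\ref{thm:nae}~\ref{parta}}\label{sec:tight}

\begin{lemma}\label{lem:spare}
If $\mm$ satisfies the NAE condition and $n\geq k$, then it has a row whose deletion preserves the NAE condition.
\end{lemma}

\begin{proof}
Call a nonempty set $C$ of columns \emph{tight} if $|N(C)|=|C|-1$. Deleting a row lowers each $|N(C)|$ by at most one, so it is enough to find a row that is constant on every tight set.

Let $A,B$ be tight sets that share a column. A row constant on both is constant on their union, so $N(A\cup B)=N(A)\cup N(B)$. Also $N(A\cap B)\subseteq N(A)\cap N(B)$. Therefore
\begin{align*}
|N(A\cup B)| &\leq |N(A)|+|N(B)|-|N(A\cap B)|\\
&\leq (|A|-1)+(|B|-1)-(|A\cap B|-1)=|A\cup B|-1,
\end{align*}
and $A\cup B$ is tight. As single columns are tight, the maximal tight sets $C_1,\ldots,C_p$ thus partition $[k]$, and
\[ |N(C_1)|+\cdots+|N(C_p)|=k-p<n. \]
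So some row is constant on each of $C_1,\ldots,C_p$, and hence on every tight set.
\end{proof}

To obtain Theorem~\ref{thm:nae}~\ref{parta}, apply the lemma until $k-1$ rows remain. \qed

\section{From a Spare Row to Full Rank: Proof of Theorem~\ref{thm:nae}~\ref{partb}}\label{sec:rank}

The claim is: \textit{under the NAE condition, the columns of $\hset(\mm)$ are linearly independent.}

\begin{proof}
Induct on $k$; for $k=1$ the row $\mm_\emptyset=\One$ suffices. Let $k\geq2$. Discarding the constant rows of $\mm$ preserves the hypothesis and only removes rows from $\hset(\mm)$, so assume there are none. Suppose that some $w\neq0$ satisfies
\begin{equation}\label{eq:dep}
\sum_{j=1}^k \mm_S^j\,w_j=0 \qquad\text{for all } S\subseteq[n].
\end{equation}
By induction any $k-1$ columns of $\hset(\mm)$ are independent, so every $w_j$ is nonzero.

Since $n\geq k-1$, Lemma~\ref{lem:spare} applies to $\mm|^{[k-1]}$. It gives a row $i$ such that $\mm'=\mm|_{[n]-\{i\}}^{[k-1]}$ satisfies the NAE condition. For $S$ not containing $i$, subtract $\mm_i^k$ times equation~\eqref{eq:dep} for $S$ from equation~\eqref{eq:dep} for $S\cup\{i\}$. The $k$th term cancels, leaving
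\begin{equation}\label{eq:elim}
\sum_{j=1}^{k-1}\mm_S^j\,(\mm_i^j-\mm_i^k)\,w_j=0 \qquad\text{for all } S\subseteq[n]-\{i\}.
\end{equation}
This is a linear relation among the columns of $\hset(\mm')$, which are independent by induction. Hence $(\mm_i^j-\mm_i^k)w_j=0$ for all $j<k$. As no $w_j$ vanishes, row $i$ of $\mm$ is constant, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:nae}.

\paragraph{An explicit alternative.}
One can prove \ref{partb} with neither the lemma nor the induction by quoting Hall's theorem~\cite{Hall35}: a finite family of finite sets has distinct representatives if, for every $t$, any $t$ of its members together contain at least $t$ elements.

Fix a column $j$ and consider the sets $N(\{j,c\})$, $c\neq j$. For $T\subseteq[k]-\{j\}$, their union over $c\in T$ is $N(T\cup\{j\})$, which has at least $|T|$ elements. So there are distinct rows $f(c)$, $c\neq j$, with $\mm_{f(c)}^j\neq\mm_{f(c)}^c$. The vector
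\begin{equation}\label{eq:prod}
\bigodot_{c\neq j}\bigl(\mm_{f(c)}-\mm_{f(c)}^c\One\bigr)
\end{equation}
is nonzero in coordinate $j$ and zero in all others. Because the $f(c)$ are distinct, it expands into a linear combination of the $\mm_S$. As $j$ was arbitrary, the rows of $\hset(\mm)$ span $\rset^k$. \qed

\medskip
The product~\eqref{eq:prod} is a form of Lagrange interpolation. Gordon, Jahn, Mazaheri, Rabani and Schulman~\cite[Section~4]{GJMRS24} use such products, written as rank-one tensors, to bound the least singular value of $\hset(\mm)$ when each row has distinct entries. In that case any injection $f$ will do; the addition here is that the NAE condition is exactly Hall's condition for a suitable $f$ to exist for every $j$.

\section{Motivation}\label{sec:motivation}

Let a hidden variable $H$ take the value $j\in[k]$ with probability $\pi_j$. Let $X_1,\ldots,X_n$ be bits that are independent given $H$, with $\Pr(X_i=1\mid H=j)=\mm_i^j$. Their joint law is described by the moments
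\[ \mathbb E\prod_{i\in S}X_i=\sum_{j=1}^k\mm_S^j\,\pi_j, \qquad S\subseteq[n], \]
which are the entries of $\hset(\mm)\pi^\top$. To identify the mixture is to recover $\mm$ and $\pi$ from these numbers, up to relabeling the values of $H$; see~\cite{GMRS21,GJMRS24} for algorithms.

\paragraph{Role of the rank.}
Even when $\mm$ is known, the moments determine a strictly positive $\pi$ only if $\hset(\mm)$ has rank $k$. Under the NAE condition, Theorem~\ref{thm:nae} shows that the moments of some $k-1$ of the bits already determine $\pi$. Moreover, conditioning on $H$ turns~\eqref{eq:prod} into a formula for each weight, with $f$ chosen for $j$ as above:
\[ \pi_j=\mathbb E\prod_{c\neq j}\frac{X_{f(c)}-\mm_{f(c)}^c}{\mm_{f(c)}^j-\mm_{f(c)}^c}. \]

\end{document}
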